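# A SHORT LIFTING PROOF FOR THE $(T,\Pi_L)$ INEQUALITIES OF THE MIXING SET WITH A CARDINALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Küçükyavuz (2012) introduced the $(T,\Pi_L)$ inequalities for the mixing set with a cardinality constraint, proved their validity, and determined when they define facets. We prove both results by one short induction. The induction step is a closed formula for lifting a single variable whose mixing constraint is redundant. It follows from an exchange of two coordinates, and it produces the recursion that defines the coefficients. The argument is self-contained and allows ties among the right-hand sides. For nonempty $T$, the inequality defines a facet exactly when $T$ contains a scenario with the largest right-hand side. We also recover the facet theorem for intersections of mixing sets with a common cardinality constraint, and the validity of the strengthened inequalities under a knapsack constraint.

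**Key words:** Mixed-integer programming, mixing sets, chance constraints, facets, lifting.

## 1. Introduction

A chance constraint asks that a system of inequalities hold with a prescribed probability. When only the right-hand side is random and there are finitely many equally likely scenarios, each row of the system gives rise to a mixing set with a cardinality constraint. The main result of Küçükyavuz (2012, Theorems 3 and 4) is a family of facets, the $(T,\Pi_L)$ inequalities, for the convex hull of this set and of intersections of such sets. This paper gives a simpler proof of that result.

The starting point of the subject is the family of mixing, or star, inequalities of Günlük and Pochet (2001) and Atamtürk et al. (2000). Luedtke et al. (2010) strengthen them by means of the cardinality constraint, and find further facets with recursively defined coefficients. The $(T,\Pi_L)$ inequalities contain these as special cases. Abdi and Fukasawa (2016) and Zhao et al. (2017) extend the family to knapsack constraints. Zhao et al. also obtain another family by lifting knapsack cover inequalities. Davarnia and Rahimian (2025) derive further valid inequalities by aggregating the constraints of a bilinear reformulation.

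The proofs of Küçükyavuz and of Abdi and Fukasawa have the same two stages. For validity, they locate the continuous variable between consecutive right-hand sides and find the cheapest binary completion at each level by counting and sorting. For the facet property, they list $n+1$ tight points of several types, whose construction follows the history of the recursion. The affine independence of the list is left to the reader. Abdi and Fukasawa work in a more general setting, and organize the first stage around a description of all valid inequalities.

We replace both stages by one lemma about one variable. The lemma does not mention $T$, $L$ or the recursion. It shows that a certain lifting coefficient is the larger of two numbers: the largest coefficient already present, and the violation at one fixed point. These are the two terms of the recursion. Beyond the classical star inequality, no analysis by levels and no list of points is needed.

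Lifting one variable at a time is a standard technique (Padberg, 1973; Wolsey, 1976). An exchange of two coordinates also appears in the facet proof of Küçükyavuz, where it supplies a tight point when two consecutive coefficients are equal. What we add is that such an exchange solves the whole lifting problem, so that validity and the facet property follow together.

To fix notation, write $[i,j]=\{i,i+1,\dots,j\}$ and let $e_i$ be the $i$th unit vector. Let $\xi$ be a random vector that takes the value $(h_{1i},\dots,h_{di})\ge 0$ with probability $\pi_i>0$, for $i\in[1,n]$, and let $0\le\tau<1$. The requirement $P(\mathbf y\ge\xi)\ge 1-\tau$ is modeled by
$$
y_t\ge h_{ti}(1-z_i)\quad (t\in[1,d],\ i\in[1,n]),\qquad \sum_{i=1}^n\pi_iz_i\le\tau,\qquad z\in\{0,1\}^n. \tag{1}
$$
If all $\pi_i$ equal $1/n$, the knapsack constraint in (1) says that $z$ has at most $p=\lfloor n\tau\rfloor$ ones.

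**Outline.** Section 2 recalls the mixing set and proves the star inequalities, which form the base of the induction. Section 3 contains the lifting lemma and the theorem for one row. Section 4 treats unequal probabilities, and Section 5 completes the main result by passing to several rows. Section 6 concludes.

## 2. The mixing set with a cardinality constraint

Let $1\le p<n$ and $h_1\ge h_2\ge\dots\ge h_n\ge0$. With equal probabilities, one row of (1) gives the set
$$
\mathcal Q=\Big\{(y,z)\in\mathbb R_+\times\{0,1\}^n:\ \sum_{i=1}^n z_i\le p,\quad y\ge h_i(1-z_i)\ \text{ for } i\in[1,n]\Big\}.
$$
It contains $(h_1,0)$, $(h_1+1,0)$ and every $(h_1,e_i)$, so its convex hull has dimension $n+1$. We call a point *tight* for an inequality if it satisfies the inequality with equality.

One of $z_1,\dots,z_{p+1}$ is always zero. Hence, as noted by Luedtke et al. (2010),
$$
y\ge h_{p+1}\qquad\text{for all }(y,z)\in\mathcal Q. \tag{2}
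$$
The mixing constraints with index greater than $p$ therefore hold whatever the values of their binary variables. This gives the following rule.

**Exchange rule.** *If $(y,z)\in\mathcal Q$ has $z_q=1$ with $q>p$, and $z_k=0$, then $(y,\,z-e_q+e_k)\in\mathcal Q$.*

The next proposition is known. We include its standard proof.

**Proposition 1** (Atamtürk et al., 2000; Günlük and Pochet, 2001; Luedtke et al., 2010). *Let $T=\{t_1<\dots<t_a\}\subseteq[1,p]$ and $t_{a+1}=p+1$. The star inequality*
$$
y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}\ge h_{t_1} \tag{3}
$$
*is valid for $\mathcal Q$. It defines a facet of $\operatorname{conv}(\mathcal Q)$ if $h_{t_1}=h_1$.*

*Proof.* Given $(y,z)\in\mathcal Q$, let $k$ be the least index in $[1,a]$ with $z_{t_k}=0$, or $k=a+1$ if there is none. Then $y\ge h_{t_k}$, by (2) in the latter case. The first $k-1$ terms of the sum add up to $h_{t_1}-h_{t_k}$, and the others are nonnegative. So (3) is valid.

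If $h_{t_1}=h_1$, the following points of $\mathcal Q$ are tight:
$$
(h_1,0),\qquad (h_1,e_i)\ \ (i\notin T),\qquad (h_{t_{j+1}},\,e_1+\dots+e_{t_{j+1}-1})\ \ (j\in[1,a]).
$$
Modulo the vectors $e_i$ with $i\notin T$, the $z$-parts of the last $a$ points are the partial sums $e_{t_1}+\dots+e_{t_j}$. Thus the $z$-parts include $0$ and span $\mathbb R^n$, and the $n+1$ points are affinely independent. □

## 3. The $(T,\Pi_L)$ inequalities by lifting

### 3.1. Lifting one variable

Suppose that $p\ge2$, fix an index $\ell\in[p+1,n]$, and put
$$
\mathcal Q'=\{(y,z)\in\mathcal Q: z_\ell=1\},\qquad v=(h_{p+1},\,e_1+\dots+e_p)\in\mathcal Q.
$$
Deleting coordinate $\ell$ identifies $\mathcal Q'$ with a set of the same kind as $\mathcal Q$, with $n-1$ scenarios and cardinality bound $p-1$. In particular, $\operatorname{conv}(\mathcal Q')$ has dimension $n$.

**Lemma 2.** *Let $2\le p<\ell\le n$, and let $g(y,z)=y-b-\sum_{i\ne\ell}w_iz_i$ be an affine function with $\omega:=\max_{i\ne\ell}w_i\ge0$. Put*
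$$
\alpha=\max\{\omega,\,-g(v)\}.
$$
*If $g\ge0$ is valid for $\mathcal Q'$, then*
$$
g(y,z)+\alpha(1-z_\ell)\ge0 \tag{4}
$$
*is valid for $\mathcal Q$. If moreover $g\ge0$ defines a facet of $\operatorname{conv}(\mathcal Q')$, then (4) defines a facet of $\operatorname{conv}(\mathcal Q)$.*

*Proof.* For validity, we must show that $g(y,z)\ge-\alpha$ when $(y,z)\in\mathcal Q$ and $z_\ell=0$.

- If $z$ has fewer than $p$ ones, then $(y,z+e_\ell)\in\mathcal Q'$, so $g(y,z)\ge0\ge-\alpha$.
- If $z_q=1$ for some $q>p$, then $(y,z-e_q+e_\ell)\in\mathcal Q'$ by the exchange rule, so $g(y,z)\ge-w_q\ge-\alpha$.
- Otherwise $z=e_1+\dots+e_p$, and (2) gives $g(y,z)\ge g(v)\ge-\alpha$.

For the facet statement, take $n$ affinely independent points of $\mathcal Q'$ with $g=0$. They are tight for (4) and lie in the hyperplane $z_\ell=1$. It therefore suffices to find one point of $\mathcal Q$ with $z_\ell=0$ and $g=-\alpha$.

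If $\alpha=-g(v)$, take $v$. Otherwise $\alpha=w_k$ for some $k\ne\ell$. The $n$ points affinely span the space $\{z_\ell=1,\ g=0\}$. The coordinate $z_k$ is not constant on this space, because $g=0$ can be solved for $y$. So one of the points, say $(y,z)$, has $z_k=0$. By the exchange rule, $(y,z-e_\ell+e_k)\in\mathcal Q$, and the value of $g$ there is $-w_k=-\alpha$. □

### 3.2. Validity and facets

Let $m\in[1,p]$ and $r=p-m$. Let $T=\{t_1<\dots<t_a\}$ be a nonempty subset of $[1,m]$, and set $t_{a+1}=m+1$. Let $\Pi_L=(\ell_1,\dots,\ell_r)$ be an ordering of a set $L\subseteq[1,n]$ of size $r$ such that
$$
\ell_j\ge m+1+j\qquad(j\in[1,r]). \tag{5}
$$
Put $\alpha_0=0$ and
$$
\alpha_j=\max\Big\{\alpha_{j-1},\ \ h_{m+1}-h_{m+1+j}-\sum_{\substack{1\le i<j\\ \ell_i\ge m+1+j}}\alpha_i\Big\}\qquad(j\in[1,r]). \tag{6}
$$
In particular $\alpha_1=h_{m+1}-h_{m+2}$ when $r\ge1$, so these are the coefficients of Küçükyavuz (2012).

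**Theorem 3** (Küçükyavuz, 2012). *For $m$, $T$ and $\Pi_L$ as above, the $(T,\Pi_L)$ inequality*
$$
y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+\sum_{j=1}^{r}\alpha_j(1-z_{\ell_j})\ge h_{t_1} \tag{7}
$$
*is valid for $\mathcal Q$. It defines a facet of $\operatorname{conv}(\mathcal Q)$ if and only if $h_{t_1}=h_1$.*

*Proof.* We prove validity and the sufficiency of $h_{t_1}=h_1$ by induction on $r$, for all sets $\mathcal Q$ at once. The case $r=0$ is Proposition 1.

Let $r\ge1$ and $\ell=\ell_r$. Then $p\ge2$, and $\ell\ge p+1$ by (5). Write (7) as $g+\alpha_r(1-z_\ell)\ge0$, where
$$
g(y,z)=y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+\sum_{j=1}^{r-1}\alpha_j(1-z_{\ell_j})-h_{t_1}.
$$
When scenario $\ell$ is deleted and the rest are renumbered in order, the indices up to $p$ are unchanged and the others remain above $p$. For $j<r$ we have $m+1+j\le p$, so (5) and (6) are unaffected. Thus $g\ge0$ is the inequality (7) of the smaller set $\mathcal Q'$, for $m$, $T$ and $(\ell_1,\dots,\ell_{r-1})$. By induction it is valid for $\mathcal Q'$, and it defines a facet of $\operatorname{conv}(\mathcal Q')$ if $h_{t_1}=h_1$.

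Now apply Lemma 2. Here $w_i\le0$ for $i\in T$, and $w_{\ell_j}=\alpha_j$ for $j<r$. All other $w_i$, among them $w_{m+1}$, are zero. Since $0=\alpha_0\le\dots\le\alpha_{r-1}$, and since the sum over $T$ telescopes at $v$, we have
$$
\omega=\alpha_{r-1},\qquad -g(v)=h_{m+1}-h_{p+1}-\sum_{\substack{1\le i<r\\ \ell_i\ge p+1}}\alpha_i.
$$
These are the two terms of (6) for $j=r$. So $\alpha=\alpha_r$, inequality (4) is (7), and the induction is complete.

For necessity, suppose that $h_{t_1}<h_1$. The valid $(T\cup\{1\},\Pi_L)$ inequality says that the slack of (7) is at least $(h_1-h_{t_1})(1-z_1)$. Hence the face defined by (7) lies in a second hyperplane, $z_1=1$. As $\operatorname{conv}(\mathcal Q)$ is full-dimensional, this face is not a facet. □

Küçükyavuz writes the facet condition as $t_1=1$. This always implies $h_{t_1}=h_1$, and the two conditions agree when $h_1>h_2$. With ties, the exact condition is $h_{t_1}=h_1$, which is also the form stated by Abdi and Fukasawa (2016). For instance, $h=(1,1,0)$, $p=m=2$ and $T=\{2\}$ give the facet $y+z_2\ge1$.

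Our validity arguments use neither $T\ne\emptyset$ nor the lower bounds on $m$ and $p$. So (7) is also valid in the degenerate case $T=\emptyset$, $0\le m\le p$, with $t_1$ read as $m+1$.

**Example 1.** Take the data $h=(40,38,34,31,26,16,8,4,2,1)$ and $p=6$ of Küçükyavuz (2012, Example 1), with $m=1$, $T=\{1\}$ and $\Pi_L=(4,6,7,8,9)$. The induction starts from the star inequality $y+2z_1\ge40$ on the face where the five variables indexed by $L$ equal one. Releasing them in turn gives the following values.

| Variable released | $z_4$ | $z_6$ | $z_7$ | $z_8$ | $z_9$ |
|---|---|---|---|---|---|
| $\omega$ | 0 | 4 | 4 | 8 | 10 |
| $-g(v)$ | 4 | 3 | 8 | 10 | 12 |
| Lifting coefficient | 4 | 4 | 8 | 10 | 12 |

The resulting facet is
$$
y+2z_1+4(1-z_4)+4(1-z_6)+8(1-z_7)+10(1-z_8)+12(1-z_9)\ge40.
$$

## 4. The mixing set with a knapsack constraint

Let $\mathcal K$ be defined like $\mathcal Q$, with $\sum_i\pi_iz_i\le\tau$ in place of the cardinality constraint. Let $\nu$ be the largest integer with $\pi_1+\dots+\pi_\nu\le\tau$. Let $p<n$ be an integer such that $\sum_iz_i\le p$ is valid for $\mathcal K$, so that $p\ge\nu$. The strengthened inequalities of Küçükyavuz (2012, Theorem 6) follow from Theorem 3 by a change of data.

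**Corollary 4.** *Let $1\le m\le\nu$, and let $T$ and $\Pi_L$ be as in Section 3.2. If $h_{m+1+j}$ is replaced by $h_{\min\{m+1+j,\,\nu+1\}}$ in (6), then (7) is valid for $\mathcal K$.*

*Proof.* At each point of $\mathcal K$, one of $z_1,\dots,z_{\nu+1}$ is zero, so $y\ge h_{\nu+1}$. Hence $\mathcal K$ is contained in the set $\mathcal Q$ with right-hand sides $\bar h_i=h_{\min\{i,\nu+1\}}$. Apply Theorem 3 to that set, noting that $\bar h_i=h_i$ for $i\le m+1$. □

## 5. Intersections of mixing sets

We return to equal probabilities, with $1\le p<n$. Let $\mathcal Q_t$ be the set defined like $\mathcal Q$ from row $t$ of (1). Different rows may order the scenarios differently. The intersection of these sets is
$$
\mathcal R=\{(\mathbf y,z)\in\mathbb R_+^d\times\{0,1\}^n:\ (y_t,z)\in\mathcal Q_t\ \text{ for } t\in[1,d]\}.
$$
Facets are known to pass from one row to the intersection, because the other continuous variables can be made large (Luedtke et al., 2010; Küçükyavuz, 2012). Written as a dimension count, this argument gives both directions at once.

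**Theorem 5** (Küçükyavuz, 2012). *Fix $i\in[1,d]$ and number the scenarios so that $h_{i1}\ge\dots\ge h_{in}$. Let $m$, $T$ and $\Pi_L$ be as in Section 3.2. Then (7), with $y=y_i$ and $h_j=h_{ij}$, is valid for $\mathcal R$. It defines a facet of $\operatorname{conv}(\mathcal R)$ if and only if $h_{it_1}=h_{i1}$.*

*Proof.* Validity is immediate from Theorem 3. Let $M=\max_{t,j}h_{tj}$. For $F\subseteq\mathcal Q_i$, let $\widehat F$ be the set of points of $\mathcal R$ with $(y_i,z)\in F$. Up to the order of the coordinates,
$$
F\times[M,\infty)^{d-1}\ \subseteq\ \widehat F\ \subseteq\ F\times\mathbb R^{d-1},
$$
so the affine hulls satisfy $\operatorname{aff}(\widehat F)=\operatorname{aff}(F)\times\mathbb R^{d-1}$. Apply this to $F=\mathcal Q_i$ and to the set of points of $\mathcal Q_i$ that are tight for (7). It follows that (7) defines a facet of $\operatorname{conv}(\mathcal R)$ exactly when it defines a facet of $\operatorname{conv}(\mathcal Q_i)$. Theorem 3 finishes the proof. □

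## 6. Conclusion

Every facet-defining $(T,\Pi_L)$ inequality of Theorem 3 comes from a star inequality by $p-m$ applications of Lemma 2. This accounts for each part of its definition. The condition $\ell_j\ge m+1+j$ makes the mixing constraint of the released variable redundant. The first term of the recursion is the largest possible cost of an exchange. The second term is the violation at the one binary vector that has no room for the released variable and admits no such exchange. Since the lemma does not depend on the form of the inequality being lifted, it applies equally to any other facet that meets its hypotheses.

## References

Abdi, A. and Fukasawa, R. (2016). On the mixing set with a knapsack constraint. *Mathematical Programming*, 157(1):191–217. The discussion above refers to the version arXiv:1207.1077.

Atamtürk, A., Nemhauser, G. L., and Savelsbergh, M. W. P. (2000). The mixed vertex packing problem. *Mathematical Programming*, 89:35–53.

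Davarnia, D. and Rahimian, H. (2025). A unifying convexification framework for chance-constrained programs with finite support via bilinear formulations over a simplex. arXiv:2510.15861.

Günlük, O. and Pochet, Y. (2001). Mixing mixed-integer inequalities. *Mathematical Programming*, 90:429–457.

Küçükyavuz, S. (2012). On mixing sets arising in chance-constrained programming. *Mathematical Programming*, 132:31–56. Numbering follows the manuscript of March 26, 2010.

Luedtke, J., Ahmed, S., and Nemhauser, G. L. (2010). An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, 122(2):247–272.

Padberg, M. W. (1973). On the facial structure of set packing polyhedra. *Mathematical Programming*, 5:199–215.

Wolsey, L. A. (1976). Facets and strong valid inequalities for integer programs. *Operations Research*, 24(2):367–372.

Zhao, M., Huang, K., and Zeng, B. (2017). A polyhedral study on chance constrained program with random right-hand side. *Mathematical Programming*, 166:19–64.
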